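# Orthogonal Amplify-and-Forward Cooperation: Two-User Resource Allocation at Every SNR and Conditions for an Exact $N$-User Convex Formulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mesbah and Davidson proved that in two-user orthogonal amplify-and-forward (AF) cooperation, the largest rate of one user, given a target rate for the other, is quasi-concave in the channel resource allocation if both direct signal-to-noise ratios (SNRs) are at least −3 dB. We remove that condition. For $N$ users with a common destination, one slot each and at most one relay per slot, we show that quasi-concavity holds for all parameters if and only if the relay assignment contains no chain of three users. We then allow arbitrary topologies and several slots per user, still with at most one relay per slot. If every relayed user also has an unaided slot, joint power and resource allocation is equivalent, at every SNR, to an explicit convex program. Without those slots, the program still maximizes a weighted sum rate whenever some user of largest weight has a direct SNR of at least a constant close to −7.7 dB. That constant is the smallest for which time sharing never increases the weighted sum rate.**

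***Index Terms*—Amplify-and-forward relaying, cooperative multiple access, quasi-concavity, hidden convexity, time sharing.**

## I. Introduction

Users that share a destination can improve their rates by forwarding each other's signals. Among the simplest ways to do so is orthogonal AF cooperation [1], in which messages occupy separate slots and a relay only rescales what it hears. The designer must then choose the slot lengths and divide each user's energy between its own message and those of others. The AF rate is not concave in these variables, so the direct formulation is not a convex problem.

The closest earlier work is due to Mesbah and Davidson. For two users, they found the optimal powers in closed form and proved that the resulting rate is quasi-concave in the resource split when both direct SNRs are at least $1/2$ [2, Prop. 1]. The same −3 dB condition appears in their treatment of several AF users served by a dedicated relay [3]. In [4] they gave weighted-sum-rate algorithms for systems whose rate region is convex without time sharing, and used perspective functions to obtain a convex problem for a subclass of them.

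For larger cooperative networks, tractability has been obtained by approximation. Liu, Tao and Huang [5] fix the bandwidths and replace the AF rate by a concave high-SNR upper bound. (Their model allows simultaneous relays, which ours does not.) Ng and Yu [6] use a pricing method whose optimality is asymptotic in the number of subcarriers, by the time-sharing argument of [7]. The non-concavity of the exact AF rate is treated in a multicarrier setting in [8], and the benefit of bursty AF transmission at low SNR is known from [9].

This paper uses the exact rate and makes two contributions.

1. We remove the SNR condition from [2, Prop. 1] and from the AF system of [3]. Among networks with one slot per user, we determine exactly the topologies for which quasi-concavity always holds. For those topologies we also obtain joint *concavity* when the relayed users have direct SNRs of at least about −9.2 dB (see Section IV).
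2. For any number of users and any topology with at most one relay per slot, we give a convex program with at most three variables per slot. It is exact at every SNR if each relayed user also owns an unaided slot. Otherwise it is exact for a weighted sum rate if a user of largest weight meets a sharp threshold of about −7.7 dB (see Section V).

Both results rest on properties of a single slot, derived in Section III. The relay energy needed for a given rate is convex in the slot length. In addition, the set on which the AF rate has a negative semi-definite Hessian is itself convex. The energy variables and the exchange argument of Section III-A are adapted from [2]. Perspectives and resource prices are used as in [4], [6], [10].

## II. System Model and Direct Formulation

Users $1,\dots,N$ transmit to Node 0. The effective channel gains $\gamma_{ij}>0$ are known, and user $i$ has average power at most $\bar P_i>0$. Its *direct SNR* is $\gamma_{i0}\bar P_i$, and we write
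$$E_i=2\gamma_{i0}\bar P_i .$$
The hypothesis of [2, Prop. 1] is thus $E_1,E_2\ge1$. Rates in bits are multiplied by $2\ln2$ throughout.

A frame of unit length is divided into finitely many orthogonal slots. Slot $s$ has length $t_s$ and carries the message of its *owner* $i(s)$. Every user owns at least one slot. There are two kinds of slot.

In a *relayed* slot, the owner $i$ transmits during the first half, and a *helper* $j=j(s)\ne i$ amplifies and forwards during the second. Let $x$ and $y$ be their powers multiplied by $\gamma_{i0}$ and $\gamma_{j0}$, respectively, and let $c=\gamma_{ij}/\gamma_{i0}$. The rate per unit length is [1], [2]
$$F_s(x,y)=\ln(1+S),\qquad S=x+\frac{cxy}{1+cx+y}. \tag{1}$$

In an *unaided* slot there is no helper, $y=0$, and
$$F_s(x,0)=\eta\ln(1+x/\eta),\qquad \eta\in\{1,2\}. \tag{2}$$
Here $x/\eta$ is the received SNR. The owner transmits for half of the slot if $\eta=1$, and for all of it if $\eta=2$.

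In terms of the scaled energies $X=tx$ and $Y=ty$, a slot carries the rate
$$\Phi_s(t,X,Y)=tF_s(X/t,Y/t),\qquad \Phi_s(0,X,Y)=0. \tag{3}$$
This function is continuous and positively homogeneous. We will often use the following consequences of (1), in which subscripts denote partial derivatives:
$$x\le S\le x+\min\{y,\,cx,\,cxy\},\qquad 0\le S_y<1\le S_x. \tag{4}$$

The achievable region $\mathcal R$ consists of the vectors $R\ge0$ for which there are $t_s,X_s,Y_s\ge0$ satisfying, for every user $k$,
$$R_k\le\sum_{i(s)=k}\Phi_s(t_s,X_s,Y_s), \tag{5a}$$
$$\sum_{i(s)=k}X_s+\sum_{j(s)=k}Y_s\le E_k, \tag{5b}$$
$$\sum_s t_s\le1. \tag{5c}$$
We wish to maximize either one rate subject to targets for the others, or a weighted sum $\sum_k\mu_kR_k$ with $\mu\ge0$.

The original scheme of [2] has two users, each of which owns one slot and is helped by the other. A dedicated relay, as in [3], is a user whose target or weight is zero.

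## III. Properties of the Power Allocation

### A. Relaying cycles are unnecessary

*Lemma 1:* For given slot lengths, every achievable rate vector can be achieved in such a way that the arcs $i(s)\to j(s)$ with $Y_s>0$ contain no directed cycle.

*Proof:* Take a simple cycle and let $\delta$ be the least $Y_s$ on it. In each of its slots, replace $(X_s,Y_s)$ by $(X_s+\delta,Y_s-\delta)$. Each user on the cycle is an owner once and a helper once, so (5b) is unchanged. By (4), no rate decreases. At least one arc disappears, and we repeat until no cycle is left. ∎

In particular, some user receives no help. That user's rate is non-decreasing in its slot lengths, so imposing equality in (5c), as in [2], does not change $\mathcal R$.

### B. The required relay energy is convex in the slot length

Consider a user with budget $E$ and a single relayed slot, and put $C=cE$. Suppose that it either receives relay energy $z\ge0$, or receives none and spends $-z\le E$ on helping others. Its best rate is
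$$\Psi(t,z)=\begin{cases}\Phi(t,E,z),& z\ge0,\\ \Phi(t,E+z,0),& -E\le z\le0.\end{cases} \tag{6}$$

Let $d(t)$ be the least $z\ge-E$ for which $\Psi(t,z)\ge R$, or $+\infty$ if there is none. For $R=0$ we have $d\equiv-E$. For $R>0$ we have $d(0)=+\infty$. For $t>0$, solving (6) with $g=t(e^{R/t}-1)-E$ gives
$$d(t)=\begin{cases}g,& g\le0,\\ (t+C)\,\dfrac{g}{C-g},&0\le g<C,\\ +\infty,& g\ge C.\end{cases} \tag{7}$$
These expressions correspond to [2, eqs. (15), (16)].

*Lemma 2:* For all $E,c,R>0$, the set on which $d$ is finite is an open interval, possibly empty, and $d$ is strictly convex on it.

*Proof:* Put $w=1/t$. As a function of $w>0$,
$$g=\int_0^R e^{\sigma w}\,d\sigma-E$$
has $g'>0$ and $g''>0$. Hence $\{g<C\}$ is an open interval. Let $J(w)=w\,d(1/w)$ and $\varphi(g)=g/(C-g)$.

Where $g\le0$, the function $J=e^{Rw}-1-Ew$ is strictly convex. Where $0\le g<C$, we have $J=(1+Cw)\varphi(g)$. Since $\varphi',\varphi''>0$,
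$$J''=2C\varphi'g'+(1+Cw)(\varphi''g'^2+\varphi'g'')>0 .$$
At $g=0$ the branches meet, and the slope rises from $wg'$ to $(w+1/C)g'$. Thus $J$ is strictly convex, and so is its perspective $d(t)=tJ(1/t)$. ∎

### C. The set on which the AF rate is concave

For a relayed slot, define
$$u=cx,\qquad v=x+y+\frac{1+y}{c},\qquad M=2(1+u)(1+v)-1,$$
$$\mathcal Q=\{(x,y)\ge0:\ SM\ge1\}. \tag{8}$$
Let $\xi$ be the positive solution of $\xi\bigl(1+4\xi+4\sqrt{\xi(1+\xi)}\bigr)=1$. Then $8\xi^3+7\xi^2+2\xi=1$, so $0.24<\xi<0.241$.

*Lemma 3:*

1. At a point with $x>0$ and $y\ge0$, the Hessian of $F$ is negative semi-definite if the point lies in $\mathcal Q$, and is indefinite otherwise.
2. The set $\mathcal Q$ is closed and convex. Hence $F$ is concave on $\mathcal Q$.
3. Every point with $S\ge\xi$ lies in $\mathcal Q$. For each $x\in(0,\xi)$ there is a $c>0$ for which $(x,0)\notin\mathcal Q$.

The proof is given in Appendix A.

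## IV. Optimal Power and Resource Allocation With One Slot per User

In this section user $i$ owns exactly one slot, of length $r_i\ge0$, and $\sum_ir_i=1$. Choose one user, and let $\psi(r,\rho)$ be its largest rate when the others must meet the target vector $\rho\ge0$. If the targets are infeasible, set $\psi=-\infty$.

A *chain* is a triple of distinct users in which the second is the helper of the first, and the third is the helper of the second. There is no chain in the original scheme of [2], in either state of its modified scheme, or in the system of [3].

*Theorem 1:* Consider a network with one slot per user.

(a) If there is no chain, then $\psi$ is quasi-concave in $r$ for all gains, powers and targets. In the original scheme of [2] this is strict: if $\psi$ is positive at two distinct points, then between them it exceeds the smaller of the two values.

(b) If there is no chain and $E_i\ge\xi$ for every user that has a helper, then $\psi$ is jointly concave in $(r,\rho)$.

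(c) If there is a chain, then for some gains, powers and targets the function $\psi$ of its middle user is not quasi-concave in $r$.

*Proof:* Suppose that there is no chain and that $j$ helps $i$. Then $j$ is either unaided or helped by $i$, and no third user is helped by $i$. The network therefore splits into *pairs* of users that help each other and *stars*. A star consists of an unaided center and the users, if any, that it helps.

Fix a rate vector $R$, and let $d_i$ be the function in Section III-B for user $i$. By Lemma 1, a pair $\{1,2\}$ achieves its rates if and only if
$$R_1\le\Psi_1(r_1,z),\qquad R_2\le\Psi_2(r_2,-z) \tag{9}$$
for some $z\in[-E_1,E_2]$. Since $d_i\ge-E_i$, this is equivalent to
$$d_1(r_1)+d_2(r_2)\le0. \tag{10}$$
A star with center $j$ achieves its rates if and only if
$$\sum_{i\text{ helped by }j}\max\{d_i(r_i),0\}+\eta r_j\bigl(e^{R_j/(\eta r_j)}-1\bigr)\le E_j, \tag{11}$$
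where the last term on the left is defined at $r_j=0$ by its limit.

By Lemma 2, both (10) and (11) are convex constraints on $r$. Every superlevel set of $\psi(\cdot,\rho)$ is therefore convex.

For strictness, let $R_1>0$ be the smaller of the two values of $\psi$. Then (10) holds at both points. It holds strictly between them, because $d_1$ is strictly convex. By (7), a finite value of $d_1$ stays finite and varies continuously under a small change of $R_1$. Hence $R_1$ can be increased, which proves (a).

For (b), let $0<t\le1$ and $E\ge\xi$. For $z\ge0$ the point $(E/t,z/t)$ has $S\ge\xi$. Lemma 3 and the perspective rule [10, Sec. 3.2.6] show that $\Psi$ is concave on $z\ge0$. It is also concave on $z\le0$, where it equals $t\ln(1+(E+z)/t)$.

On $z=0$ the two pieces have the same value and the same $t$-derivative. As $z$ increases through zero, the positive $z$-derivative is multiplied by $C/(t+C)<1$. Thus $\Psi$ is concave along every line, and by continuity this extends to $t=0$.

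It follows that (9) is jointly convex in $(r,R,z)$. The same is true of the constraints for a star, namely
$$R_i\le\Psi_i(r_i,z_i),\quad z_i\ge0,\quad \textstyle\sum_iz_i\le E_j,\quad R_j\le\Phi_j\bigl(r_j,E_j-\sum_iz_i,0\bigr).$$
Projecting out the variables $z$ proves (b). Part (c) is proved in Appendix B. ∎

Part (a) supplies, at every SNR, the unimodality on which the search in [2, Table I] relies. Part (b) obtains a stronger conclusion than [2, Prop. 1] from a hypothesis that is more than 6 dB weaker.

## V. A Convex Formulation for Arbitrary Topologies

Theorem 1(c) shows that unconditional quasi-concavity does not extend to general networks. We now allow each user any finite collection of slots, for example one for each possible helper, and obtain a convex program by restricting the operating point of each slot.

### A. The convex program

Let $\mathcal Q_s$ be the set (8) for a relayed slot, and the half-line $\{(x,0):x\ge0\}$ for an unaided slot. Let $\mathcal K_s$ be the closure of $\{(t,tx,ty):t>0,\ (x,y)\in\mathcal Q_s\}$. By Lemma 3, $\mathcal K_s$ is a closed convex cone on which $\Phi_s$ is concave. Hence
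$$\begin{aligned}\max\quad&\sum_s\mu_{i(s)}\Phi_s(t_s,X_s,Y_s)\\ \text{subject to}\quad&\text{(5b), (5c), and }(t_s,X_s,Y_s)\in\mathcal K_s\text{ for all }s\end{aligned} \tag{12}$$
is a convex program. It stays convex if rate targets are added.

Let $\mathcal R_{\rm c}$ be the region defined by (5) together with the cone constraints. It is compact, convex, and closed under decreasing any rate towards zero. Let $\mathcal R_{\rm ts}$ be the region achievable with *time sharing*, in which each slot may be repeated finitely many times with different powers, subject to the same totals (5b) and (5c). Then
$$\mathcal R_{\rm c}\subseteq\mathcal R\subseteq\mathcal R_{\rm ts}.$$

The threshold below is expressed through the marginal value of slot length,
$$W=\partial\Phi/\partial t=F-xF_x-yF_y .$$
For a relayed slot with $y=0$ this equals $n(x)=\ln(1+x)-x/(1+x)$, which increases strictly from $n(0)=0$. Define
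$$E^\star=\sup\{x:\ W(x,y)<n(\xi)\text{ for some }c>0,\ y\ge0\}, \tag{13}$$
with $F$ as in (1). Appendix C shows that $0.338<E^\star<0.342$, so the direct SNR $E^\star/2$ is about −7.7 dB.

### B. Exactness of the program

*Theorem 2:* Consider any network of the form in Section II.

(a) Suppose that every owner of a relayed slot also owns an unaided slot. Then $\mathcal R_{\rm c}=\mathcal R=\mathcal R_{\rm ts}$ for all gains and powers. This remains true if (5c) is replaced by individual limits $\sum_{i(s)=k}t_s\le r_k$ with $r_k>0$. The largest rate of one user is then jointly concave in $r$, the budgets and the other users' targets.

(b) Let $\mu\ge0$, and make no assumption on unaided slots. If some user of largest weight has $E_i\ge E^\star$, then the value of (12) equals the maximum of $\mu\cdot R$ over $\mathcal R$ and over $\mathcal R_{\rm ts}$. If every user has $E_i\ge E^\star$, the three regions coincide.

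(c) The constant in the first assertion of (b) cannot be reduced. For every $E'<E^\star$ there are a four-user network and weights such that a user of largest weight has $E_i>E'$, and yet time sharing strictly increases the maximum weighted sum rate.

*Proof of (a):* Fix $\mu\ge0$ and let $V$ be the value of (12). The zero allocation lies in the cones and satisfies (5b) and (5c) strictly. By Lagrange duality [11, Sec. 8.3], there are prices $\nu,\lambda_k\ge0$ such that $V$ is the supremum, over the cones, of
$$\nu+\sum_k\lambda_kE_k+\sum_s\bigl[\mu_{i(s)}\Phi_s-\nu t_s-\lambda_{i(s)}X_s-\lambda_{j(s)}Y_s\bigr]. \tag{14}$$
The term in $Y_s$ is absent for an unaided slot. Each bracket is homogeneous, so its supremum is zero. Therefore $V=\nu+\sum_k\lambda_kE_k$, and a slot with owner $i$ and helper $j$ satisfies
$$\mu_iF_s(x,y)\le\nu+\lambda_ix+\lambda_jy \tag{15}$$
on $\mathcal Q_s$.

We claim that for a relayed slot, (15) holds for *all* $x,y\ge0$. This is trivial if $\mu_i=0$, so let $\mu_i>0$. Since $\eta\ln(1+x/\eta)\ge\ln(1+x)$, the unaided slot of user $i$ gives
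$$\mu_i\ln(1+x)\le\nu+\lambda_ix\qquad\text{for all }x\ge0. \tag{16}$$
In particular, $\lambda_i>0$. For $\epsilon>0$ put
$$f=\mu_iF_s-\nu-\lambda_ix-(\lambda_j+\epsilon)y .$$
Because $F_s\le\ln(1+x+y)$, this function tends to $-\infty$ as $x+y\to\infty$, and so attains its maximum on the quadrant. There are three cases.

- If the maximizer has $x=0$, then $F_s=0$ and $f\le0$.
- If it has $y=0$, then $f\le0$ by (16).
- If it is interior, the Hessian of $F_s$ is negative semi-definite there. By Lemma 3 the point lies in $\mathcal Q_s$, where $f\le0$ is already known.

Letting $\epsilon\to0$ proves the claim.

Now take any time-shared allocation, multiply (15) by the length of each of its slots, and add. This gives $\mu\cdot R\le V$ on $\mathcal R_{\rm ts}$. The set $\mathcal R_{\rm c}$ is the intersection of the non-negative orthant with its supporting half-spaces for $\mu\ge0$. Hence $\mathcal R_{\rm ts}\subseteq\mathcal R_{\rm c}$.

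With individual limits the proof is the same, using a separate price $\nu_k$ for each user. The concavity assertion follows because the constraints defining $\mathcal R_{\rm c}$ are jointly convex in the allocation, $R$, $r$ and $E$.

*Proof of (b):* The regions are bounded, so the three optimal values are continuous in $\mu$. Adding a small constant to every weight, we may assume that $\mu>0$.

Give each user an auxiliary unaided slot with $\eta=1$. This does not enlarge $\mathcal R_{\rm ts}$, since any slot of that user does at least as well with $y=0$. By (a), the value of (12) for the enlarged network is the maximum of $\mu\cdot R$ over $\mathcal R_{\rm ts}$. Take an optimal allocation for that program, together with its prices. We will eliminate the auxiliary slots without loss.

By (16), every $\lambda_k$ is positive. By complementary slackness every budget is used up, and every bracket in (14) vanishes. Thus slots of zero length carry no energy. A slot of positive length attains equality in (15), which is valid at all operating points of that slot. Differentiating along the ray through its operating point gives
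$$W_s(x,y)=\nu/\mu_{i(s)}. \tag{17}$$

Next we show that *a user spends relay energy only on users of strictly larger weight*. Suppose that a slot of positive length, with owner $i$ and helper $j$, has $y>0$. Equality in (15) forces $F_s>0$, and hence $x>0$. The point is then an interior maximizer, so $\lambda_j/\lambda_i=S_y/S_x<1$. Using (16) for user $j$,
$$\begin{aligned}\mu_j\ln(1+x+y)&\le\nu+\lambda_j(x+y)\\&<\nu+\lambda_ix+\lambda_jy=\mu_iF_s\le\mu_i\ln(1+x+y).\end{aligned}$$
Therefore $\mu_j<\mu_i$.

Let $m$ be a user of largest weight with $E_m\ge E^\star$. It relays for nobody, so it spends $E_m$ in its own slots, whose total length is at most one. One of them, of positive length, therefore has $x\ge E^\star$. In that slot $W\ge n(\xi)$. For a relayed slot this follows from (13) and continuity, and for an unaided slot it is checked in Appendix C. By (17), every user $k$ satisfies
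$$\nu/\mu_k\ge\nu/\mu_m\ge n(\xi).$$

Applying (17) to an auxiliary slot of positive length now gives $n(x)\ge n(\xi)$, that is, $x\ge\xi$. Let $s$ be any original slot of the same owner. By Lemma 3, the auxiliary triple $(t,X,0)$ lies in $\mathcal K_s$, and $\Phi_s(t,X,0)\ge t\ln(1+X/t)$. A concave homogeneous function on a convex cone is superadditive. We can therefore add this triple to that of slot $s$ without losing rate or changing the resources used.

Doing so for every auxiliary slot gives a feasible point of (12) for the original network that attains the time-sharing value. If all $E_i\ge E^\star$, this holds for every $\mu\ge0$, and the regions coincide as in (a).

Part (c) is proved in Appendix D. ∎

### C. Structure of the allocation

Although a network may offer on the order of $N^2$ slots, every point of $\mathcal R$ can be achieved with at most $2N$ slots of positive length and with no relaying cycle. To see this, apply Lemma 1 and freeze the operating points $(x_s,y_s)$ of the slots in use. Minimizing $\sum_st_s$ subject to (5a) and (5b) is then a linear program with $2N$ constraints besides non-negativity. It has an optimal solution with at most $2N$ positive lengths.

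For two users, give each user one relayed slot and one unaided slot with $\eta=2$. The region of the modified scheme in [2, Sec. V] is contained in $\mathcal R_{\rm ts}$ for this network. By Theorem 2(a), the single program (12) does at least as well as that scheme at every SNR, with no convex hull operation.

## VI. Examples

The symmetric scenario simulated in [2] has direct SNRs $(0.32,0.32)$, and the asymmetric one has $(1.62,0.18)$. Neither satisfies the hypothesis of [2, Prop. 1]. In both, $E_i\ge0.36>E^\star$, so Theorems 1(b) and 2(b) apply. For the original scheme in those scenarios, $\psi$ is therefore concave, the rate region is convex, and time sharing gives no gain.

Some SNR condition is needed in Theorems 1(b) and 2(b), even for two users. Take the original scheme of [2] with $c=3$ in both slots and $E_1=E_2=\epsilon=0.01$.

Giving user 1 a slot of length $2\epsilon$ and all the energy achieves $(2\epsilon\ln1.75,\,0)$, whose first entry exceeds $1.119\epsilon$. Equal slots without relaying give each user $\frac12\ln1.02>0.99\epsilon$. The combination of these points with weights $1/7$ and $6/7$ has
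$$R_1>\epsilon,\qquad R_2>5\epsilon/6 .$$

This combination is not achievable. If $2cY\le X$, then (4) gives $S\le x+x^2/2\le e^x-1$, so $\Phi(t,X,Y)\le X$ for every $t$. Taking $X=\epsilon$ shows that $R_1>\epsilon$ requires relay energy greater than $\epsilon/6$ from user 2. In an allocation without cycles, user 2 then receives no help, and $R_2<5\epsilon/6$. Hence $\mathcal R$ is not convex, although Theorem 1(a) still applies.

## VII. Conclusion

The two-user resource allocation problem of [2] is quasi-convex at every SNR. With one slot per user, this property extends precisely to the topologies without chains. For arbitrary topologies with at most one relay per slot, restricting each relayed slot to the convex set (8) gives an exact convex program, provided that unaided slots are available or that the SNR condition of Theorem 2(b) holds.

The constant $E^\star$ is optimal as a condition on a user of largest weight. We do not claim that it is optimal when imposed on all users, or that $\xi$ is optimal in Theorem 1(b).

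## Appendix A: Proof of Lemma 3

The map $(x,y)\mapsto(u,v)$ is affine and invertible. Put $D=1+cx+y$, $\kappa=1+1/c$ and $\Delta=1+u+v$. Then $\Delta=\kappa D$ and $uv=SD$. Consequently,
$$S=\kappa H,\qquad H=\frac{uv}{\Delta},\qquad F=\ln Z+\ln\kappa,\qquad Z=H+\frac1\kappa .$$

*1)* The derivatives of $H$ are
$$H_u=\frac{v(1+v)}{\Delta^2},\qquad H_v=\frac{u(1+u)}{\Delta^2},$$
$$H_{uu}=-\frac{2H_u}{\Delta},\qquad H_{vv}=-\frac{2H_v}{\Delta},\qquad H_{uv}=\frac{\Delta+2uv}{\Delta^3}.$$
Thus $F_{uu}<0$. Using $(1+u)(1+v)=\Delta+uv$, we obtain
$$H_{uu}H_{vv}-H_{uv}^2=-\frac1{\Delta^4},\qquad H_{uv}+\frac{H_u+H_v}{\Delta}=\frac1\Delta,\qquad 2H_uH_v=\frac{H(M+1)}{\Delta^3}.$$
The Hessian of $F$ in $(u,v)$ therefore satisfies
$$\begin{aligned}Z^2\det\nabla^2F&=\det\nabla^2H+\frac{2H_{uv}H_uH_v-H_{uu}H_v^2-H_{vv}H_u^2}{Z}\\&=-\frac1{\Delta^4}+\frac{H(M+1)}{\Delta^4Z}=\frac{SM-1}{\kappa\Delta^4Z}.\end{aligned}$$
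Together with $F_{uu}<0$, this proves the first part.

*2)* The set $\mathcal Q$ is closed and is contained in $\{u,v>0\}$. On that domain,
$$\frac1H=\frac1u+\frac1v+\frac1{uv}$$
is a sum of log-convex functions, and so is log-convex. Hence $S$ is log-concave. Also,
$$M=(1+u)\Bigl(2(1+v)-\frac1{1+u}\Bigr)$$
is a product of positive concave functions. Thus $SM$ is log-concave, and $\mathcal Q$ is convex.

*3)* For $x>0$ we have $v=SD/u\ge S(1+u)/u$. Therefore
$$M\ge1+4S+2(1+S)u+\frac{2S}{u}\ge1+4S+4\sqrt{S(1+S)}.$$
This gives $SM\ge1$ when $S\ge\xi$. Both inequalities are equalities when $y=0$ and $cx=\sqrt{x/(1+x)}$. That choice of $c$ gives $SM<1$ when $0<x<\xi$. ∎

## Appendix B: Failure of Quasi-Concavity on a Chain

Let user 2 help user 1, and let user 3 help user 2. Give all other users zero targets and zero slot lengths. Take $c=3$ in the slot of user 2, and define
$$\chi(\theta)=\Phi_2(100-98\theta,\ 1.1-\theta/10,\ \theta),\qquad0\le\theta\le1.$$
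Then $\chi(0)=100\ln1.011>1.09$ and $\chi(1)=2\ln1.75>1.09$. At $\theta=1/6$ we have $2cY\le X$, so the bound in Section VI gives $\chi(1/6)\le13/12<1.09$. We will make $\psi$ reproduce $\chi$ along a line segment.

Fix $R_1>0$ and the value of $c$ for user 1. Choose $E_1$ slightly below $\frac12(e^{2R_1}-1)$. At $t=1/2$ the quantity $g$ in (7) is then small and positive, and its $t$-derivative is negative and independent of $E_1$. Hence $0<d_1(1/2)<\infty$ and $d_1'(1/2)<0$. Put $\alpha=-1/(10\,d_1'(1/2))>0$.

For user 3, let $G(t)=\eta t(e^{R_3/(\eta t)}-1)$, with $\eta=1$ if its slot is relayed. This is the energy that it needs without help. As $R_3$ ranges over $(0,\infty)$, so does $-G'(1/2)$. Choose $R_3$ so that $-G'(1/2)=1/(98+\alpha)$.

Let $\epsilon>0$ be small. If user 3 has a helper, take $c=\epsilon^2$ in its slot. By (4), user 3 then needs at least $G/(1+\epsilon^2)$ of its own energy, whatever help it receives. Set
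$$E_2=d_1(1/2)+1.1\epsilon,\qquad E_3=G(1/2-100\epsilon),$$
and consider the segment $r(\theta)$ given by
$$r_1=\tfrac12-\alpha\epsilon\theta,\qquad r_2=\epsilon(100-98\theta),\qquad r_3=\tfrac12-100\epsilon+(98+\alpha)\epsilon\theta .$$
These lengths sum to one.

The largest energy that user 2 can keep for its own message is
$$E_2-d_1(r_1)=\epsilon(1.1-\theta/10)+O(\epsilon^2).$$
At the same time, user 3 can supply $E_3-G(r_3)=\epsilon\theta+O(\epsilon^2)$, which is non-negative because $G$ decreases. No feasible allocation increases this supply by more than $O(\epsilon^2)$.

By homogeneity and continuity, $\psi(r(\theta),\rho)/\epsilon\to\chi(\theta)$ as $\epsilon\to0$. For small $\epsilon$, the value of $\psi$ at $\theta=1/6$ is below its values at both endpoints. ∎

## Appendix C: Bounds on the Threshold

Write $n_0=n(\xi)$. From $0.24<\xi<0.241$ we have $0.0215<n_0<0.0218$. For a relayed slot let $D=1+u+y$ and $h=uy/D$, so that $S=x+h$. Differentiation gives $xS_x+yS_y=S+h/D$, and hence
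$$W=\ln(1+S)-\frac{S+h/D}{1+S}. \tag{18}$$

At $x=0.338$ and $u=y=1/2$ we have $W=\ln1.463-0.5255/1.463<0.0214<n_0$. By continuity, $E^\star>0.338$.

For the upper bound, we first show that
$$h/D\le h/3+1/48 .$$
This is clear when $D\ge3$. When $1\le D<3$, the bound $h\le(D-1)^2/(4D)$ gives
$$\frac hD-\frac h3\le\frac{(D-1)^2(3-D)}{12D^2}=\frac1{48}-\frac{(D-2)^2(4D-3)}{48D^2}\le\frac1{48}.$$
Put $\zeta=1+S$, so that $h=\zeta-1-x$. Substituting in (18) and minimizing over $\zeta>0$,
$$\zeta(W-n_0)\ge\zeta\ln\zeta-\Bigl(\frac43+n_0\Bigr)\zeta+\frac x3+\frac{21}{16}\ge\frac x3+\frac{21}{16}-e^{n_0+1/3}.$$
Since $e^{n_0+1/3}<1.4264$, the right side is positive for $x\ge0.3417$. Thus $E^\star<0.342$.

Finally, an unaided slot has $W=\eta\,n(x/\eta)$. Let $x\ge E^\star$. If $\eta=1$, then $W>n_0$ because $x>\xi$. If $\eta=2$, then $W\ge2n(0.169)>0.023>n_0$. ∎

## Appendix D: Sharpness of the Threshold

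Let $E'<E^\star$. By (13), some relayed slot, with rate functions $F_0$ and $\Phi_0$, has $W(x_0,y_0)<n(\xi)$ at a point with $x_0>\max\{E',0\}$. By continuity we may take $y_0>0$. Since $h/D\le1/4$, (18) shows that $W\to\infty$ as $x\to\infty$. Increasing $x_0$ if necessary, we may therefore assume that
$$\nu:=W(x_0,y_0)\in(0,n(\xi)).$$
Choose $x_1\in(0,\xi)$ with $n(x_1)=\nu$. By Lemma 3 there is a second relayed slot, with rate functions $F_1$ and $\Phi_1$, for which the Hessian of $F_1$ at $(x_1,0)$ is indefinite.

For an energy pair $p\ge0$, define
$$\Gamma(p)=\max_{\tau\ge0}\,[\Phi_1(\tau,p)-\nu\tau].$$
Since $\Phi_1(\tau,X,Y)\le X+Y$, the maximizers are bounded when $p$ is bounded. Thus $\Gamma$ is continuous, and it is positively homogeneous.

We claim that $\Gamma$ is not concave. At $p_1=(x_1,0)$ the maximand is strictly concave in $\tau$, with derivative $n(x_1/\tau)-\nu$. Its unique maximizer is $\tau=1$, and the maximizers for nearby $p$ converge to 1. By the envelope theorem, the directional derivatives of $\Gamma$ at $p_1$ are those of $F_1$. If $\Gamma$ were concave, then for all $p\ge0$,
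$$F_1(p)-\nu\le\Gamma(p)\le F_1(p_1)-\nu+\nabla F_1(p_1)\cdot(p-p_1).$$
This is impossible, because the Hessian at $p_1$ has a positive eigenvalue, and one of the two directions along its eigenvector is feasible at $p_1$.

By homogeneity and continuity, there are therefore strictly positive pairs $p'$ and $p''$ with
$$\Gamma(p')+\Gamma(p'')>\Gamma(a,b),\qquad (a,b)=p'+p''. \tag{19}$$

Now let user 1 own the first slot, with helper 2, and let user 3 own the second, with helper 4. Users 2 and 4 own unaided slots. Set
$$\mu=(1,0,1,0),\qquad (E_1,E_2,E_3,E_4)=(x_0,y_0,\epsilon a,\epsilon b),$$
and write $q(t)=\Phi_0(t,x_0,y_0)$. Without time sharing, the largest weighted sum is
$$V(\epsilon)=\max_{t,t'\ge0,\ t+t'\le1}\,[q(t)+\Phi_1(t',\epsilon a,\epsilon b)].$$

By Lemma 2, $q$ is quasi-concave. Since $q'(1)=\nu>0$, its only maximizer on $[0,1]$ is $t=1$, and $q(t)\le q(1)-\beta(1-t)$ on $[0,1]$ for some $\beta>0$. The second term in $V(\epsilon)$ is at most $\epsilon(a+b)$, so an optimal $t$ satisfies $1-t=O(\epsilon)$. Expanding $q$ at $1$ and using $t'\le1-t$ gives
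$$V(\epsilon)\le q(1)+\epsilon\,\Gamma(a,b)+O(\epsilon^2).$$

With time sharing, use two copies of the slot of user 3. Give them energies $\epsilon p'$ and $\epsilon p''$, and lengths equal to $\epsilon$ times the corresponding maximizers in $\Gamma$. Give the rest of the frame to user 1. The weighted sum is
$$q(1)+\epsilon\,[\Gamma(p')+\Gamma(p'')]+O(\epsilon^2),$$
which by (19) exceeds $V(\epsilon)$ for small $\epsilon$. ∎
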